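\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{Deterministic Approximate EM without Assumptions on the Critical Values; Sharp Conditions and Application to the Riemann and Tempered EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

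\begin{document}
\maketitle

\begin{abstract}
The E step of the Expectation Maximisation (EM) algorithm is often replaced by a deterministic approximation. The convergence theorem of Lartigue, Durrleman and Allassonni\`ere for such algorithms makes two assumptions on the set of critical values of the likelihood, a set that is usually unknown. In this paper, we determine when both can be removed. First, they are superfluous for every model with at most two parameters, or at most two sufficient statistics, however slowly the error vanishes. This rests on a Morse--Sard theorem for EM that requires no differentiability. Second, in dimension $d\geq3$, they are superfluous if the errors are square summable, or if the family is regular and its M step is of class $C^{d-2,1}$. We then prove that the thresholds on the dimension, the smoothness and the error are simultaneously optimal. Beyond them, the algorithm may fail to approach the stationary points, or may be restarted infinitely often. Finally, we obtain convergence of the tempered EM in any dimension when the temperature profile is the sum of a sequence of bounded variation and a square summable one, and we show that a profile $T_n=1+O(n^{-1/2})$ can make the likelihood oscillate forever.
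\end{abstract}

\section{Introduction}
The Expectation Maximisation (EM) algorithm of Dempster, Laird and Rubin \cite{DLR} maximises the likelihood $g(\theta)$ of a model with latent variables. Each iteration increases $g$. Under continuity and compactness assumptions, it follows that $g(\theta_n)$ converges and that the iterates $\theta_n$ approach the set $\cL$ of fixed points \cite{Wu}; see also \cite{Vaida}. Monotonicity is lost when the E step is approximated. Convergence was nevertheless established by Delyon, Lavielle and Moulines \cite{DLM} for the Stochastic Approximation EM, and by Fort and Moulines \cite{FM} for the Monte Carlo EM. Building on \cite{FM}, Lartigue, Durrleman and Allassonni\`ere \cite[Theorem 1]{LDA} treated general deterministic approximations with vanishing error, including Riemann sums and the tempering of Ueda and Nakano \cite{UN}.

The theorem of \cite{LDA} only asks the model to be continuous, but it makes two assumptions on the set $g(\cL)$ of critical values. A compactness or finiteness condition, called M3, is used to bound the iterates. An empty interior condition is used to make them converge. Conditions of the second kind are standard for perturbed dynamical systems \cite{Benaim}. They are normally checked with Sard's theorem, at the price of as many derivatives as there are dimensions \cite{DLM,TD}. For smooth gradient methods, summability conditions on the errors can replace them \cite{BT}. Stronger conclusions are known for inexact methods under \L ojasiewicz-type inequalities, see for instance \cite{Sun,Khanh}, but such inequalities already restrict the critical values. To our knowledge, it was not known when the two assumptions are actually needed for the approximate EM.

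In this paper, we answer this question in terms of three quantities. Let $d$ be the smaller of the number of parameters and the number of sufficient statistics. Let $r\geq0$ be the H\"older smoothness of the M step, and let $\epsilon_n\downarrow0$ bound the error of the E step. We prove that all the conclusions of \cite{LDA} hold throughout the corresponding class of regular models, with neither assumption, \emph{if and only if}
\begin{equation}\label{eq:dichotomy}
 d\leq\max(2,\,r+1)\qquad\text{or}\qquad\sum_n\epsilon_n^2<\infty .
\end{equation}
When $d\leq2$, the two assumptions are simply deleted and nothing replaces them. Condition \eqref{eq:dichotomy} also shows that there is no trade-off between smoothness and accuracy: below the critical smoothness, extra derivatives do not allow larger errors.

Our arguments have several antecedents. Sard's theorem holds for $C^{d-1,1}$ functions on $\R^d$ by Bates \cite{Bates}, and for differences of convex functions on the plane by Landis and Pavlica--Zaj\'i\v cek \cite{PZ}. Functions whose gradient has a small range are known to be ruled in various settings \cite{HN,Korobkov}. The new point for $d\leq2$ is that the mere continuity of the M step creates such a ruling, which reduces the problem to the plane whatever the number of statistics. Our estimates on the loss of likelihood are in the spirit of the free energy of \cite{NH,UN}. Our counterexamples start from Whitney's functions that are not constant on an arc of critical points \cite{Whitney,Norton}. These have been used to obtain recurrence in gradient flows \cite{Hurley} and subgradient methods \cite{RZ}. We realise them as EM models and find the exact size of the errors needed to travel along the arc.

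Section \ref{sec:main} contains the general theorem. We apply it to the Riemann approximation EM in Section \ref{sec:riemann} and extend it for the tempered EM in Section \ref{sec:temp}. Section \ref{sec:results} proves optimality, and Section \ref{sec:disc} concludes. The proofs sketched in Section 2 are given in full in Appendix \ref{sec:proofs}.

\section{Materials and Methods}
\subsection{Convergence of the Deterministic Approximate EM without M3}\label{sec:main}
\subsubsection{Context and Motivation}
The observation is fixed and omitted from the notation. We keep the first two model assumptions of \cite{LDA}.
\begin{itemize}
\item[\textbf{M1.}] $\Theta\subseteq\R^l$, $\mu$ is a $\sigma$-finite measure on the latent space $\cX$, $S:\cX\to\cS\subseteq\R^q$ is measurable, and
\[
 L(s;\theta)=\psi(\theta)+\ip{s,\phi(\theta)},\qquad h(z;\theta)=e^{L(S(z);\theta)},\qquad g(\theta)=\int h(z;\theta)\,\mu(dz).
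\]
We write $p_\theta=h(\cdot;\theta)/g(\theta)$ and $\ell=\ln g$.
\item[\textbf{M2.}] (a) $\psi$ and $\phi$ are continuous. (b) $\bar S(\theta)=\int Sp_\theta\,d\mu$ is finite and continuous. (c) There is a continuous $\hat\theta:\cS\to\Theta$ such that $\hat\theta(s)$ maximises $L(s;\cdot)$. (d) $g$ is positive, finite and continuous, and $H_a=\{\ell\geq a\}$ is compact for every $a\in\R$.
\end{itemize}
The exact EM map is $F=\hat\theta\circ\bar S$. Let $\cL$ be its set of fixed points, and $\cL_{g^*}=\cL\cap\{g=g^*\}$. An approximation is a family of probability densities $\tilde p_{\theta,n}$ under which $S$ is integrable. For compact $K\subseteq\Theta$, set
\[
 \tilde S_n(\theta)=\int S\,\tilde p_{\theta,n}\,d\mu,\qquad F_n=\hat\theta\circ\tilde S_n,\qquad \varepsilon_n(K)=\sup_{\theta\in K}\norm{\tilde S_n(\theta)-\bar S(\theta)}.
\]
Given compact sets $K_0\subseteq K_1\subseteq\cdots\subseteq\Theta$, a point $\theta_0\in K_0$ and $j_0=0$, the \emph{Stable Approximate EM} is
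\begin{equation}\label{eq:algo}
 (\theta_{n+1},j_{n+1})=\begin{cases}(F_n(\theta_n),\,j_n)&\text{if }F_n(\theta_n)\in K_{j_n},\\ (\theta_0,\,j_n+1)&\text{otherwise (a restart).}\end{cases}
\end{equation}

We make explicit two conventions that underlie this framework. The set $\cS$ is convex, so that $\hat\theta$ is defined at every average of $S$. Every compact subset of $\Theta$ lies in some $K_j$.

Without loss of generality, the representation is also \emph{minimal}: no affine hyperplane contains $S(z)$ for almost every $z$. Otherwise, write $S=s_0+JS'$ almost everywhere, with $J$ a linear isometry and $S'$ minimal, and use $\psi+\ip{s_0,\phi}$, $J^\top\phi$ and $\hat\theta(s_0+J\,\cdot)$. This lowers $q$ and changes neither the iterates nor the errors. By minimality and the supporting hyperplane theorem, $\bar S(\theta)\in\inte\cS$ for all $\theta$.

Theorem 1 of \cite{LDA} assumes M1--M2, an $L^2$ or $\chi^2$ condition on $\tilde p_{\theta,n}$ that implies $\varepsilon_n(K)\to0$, and
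\begin{itemize}
\item[\textbf{M3.}] $g(\cL)$ is compact, or $g(\cL\cap K)$ is finite for every compact $K$.
\end{itemize}
It concludes that there are finitely many restarts and that $g(\theta_n)$ approaches a connected component of $g(\cL)$. The convergence of $g(\theta_n)$, and that of $\theta_n$ towards $\cL$, are obtained if moreover $g(\cL\cap\overline{\{\theta_n\}_n})$ has empty interior.

\subsubsection{Theorem}
Let $\Phi=\phi\circ\hat\theta$ be the M step in natural coordinates. We call the model \emph{regular} if $\phi(\Theta)$ lies in the interior of the set where $A(\eta)=\ln\int e^{\ip{\eta,S}}d\mu$ is finite. For $r=k+\alpha$, with $k\geq0$ an integer and $0<\alpha\leq1$, we write $\cC^r=C^{k,\alpha}_{\rm loc}$. Thus $\cC^1$ means locally Lipschitz. By $\cC^0$ we mean continuous. Series in $n$ may start from any large index.

\begin{Theorem}[Convergence of the Stable Approximate EM]\label{thm:main}
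Assume M1--M2, and that $\varepsilon_n(K)\to0$ for every compact $K\subseteq\Theta$. Let $d=\min(l,q)$, and suppose that one of the following holds:
\begin{itemize}
\item[(A)] $d\leq2$;
\item[(B)] $d\geq3$, the model is regular, and $\Phi$ is of class $\cC^{d-1}$ on $\inte\cS$;
\item[(C)] $\sum_n\varepsilon_n(K)^2<\infty$ for every compact $K\subseteq\Theta$.
\end{itemize}
Then the sequence \eqref{eq:algo} has the following properties.
\begin{itemize}
\item[(i)] There are finitely many restarts, and $\{\theta_n\}_n$ stays in a compact subset of $\Theta$.
\item[(ii)] There is $g^*>0$ such that $g(\theta_n)\to g^*$ and $\dist(\theta_n,\cL_{g^*})\to0$.
\end{itemize}
\end{Theorem}

\begin{Remark}\leavevmode
\begin{itemize}
\item In cases (A) and (C), none of $\psi$, $\phi$, $\hat\theta$, $g$ needs to be differentiable or H\"older continuous, and $S$ needs no second moment. In cases (A) and (B), the error may vanish arbitrarily slowly.
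\item By the Cauchy--Schwarz inequality, (C) holds as soon as the squared $L^2$ or $\chi^2$ discrepancies that are assumed to vanish in \cite{LDA} are summable.
\item The proof also gives (i) and (ii), without M3, whenever $g(\cL)$ has empty interior.
\end{itemize}
\end{Remark}

\subsubsection{Sketch of Proof}
The proof is organised around the following substitute for monotonicity.
\begin{itemize}
\item[\textbf{(P)}] For every compact $K$ and $\delta>0$, there is $N$ such that $\ell(\vartheta_m)\geq\ell(\vartheta_n)-\delta$ whenever $m\geq n\geq N$ and $\vartheta_n,\dots,\vartheta_m\in K$ satisfy $\vartheta_{k+1}=F_k(\vartheta_k)$.
\end{itemize}
Theorem \ref{thm:main} is the combination of three propositions, proved in Appendix \ref{sec:proofmain}. All three assume M1--M2, and the first two assume $\varepsilon_n(K)\to0$ for every compact $K$.

\begin{Proposition}\label{prop:conv}
Property (P) implies conclusions (i) and (ii).
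\end{Proposition}
\begin{Proposition}\label{prop:P}
Property (P) holds if $\ell(\cL)$ has empty interior, and it holds under (C).
\end{Proposition}
\begin{Proposition}[Morse--Sard theorem for EM]\label{prop:sard}
Under (A) or (B), the set $\ell(\cL)$ has Lebesgue measure zero.
\end{Proposition}

Under (C), the point is that an error $\varepsilon$ costs only $O(\varepsilon^2)$ in log-likelihood, whatever the modulus of continuity of the M step. The main difficulty is Proposition \ref{prop:sard} for $l\leq2<q$, since a continuous map $\phi$ can raise the dimension. We use Brouwer's theorem to show that $\Phi$ is constant on a flat disc of dimension $q-l$ around every point. We slide the statistic of each fixed point along its disc, up to one of countably many $l$-dimensional planes. On each plane, the critical value becomes a H\"older function of exponent $2$, and such a function has a negligible range when $l\leq2$.

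\subsection{Riemann Approximation EM}\label{sec:riemann}
\subsubsection*{Context, Theorem and Proof}
Let $\cX$ be a closed unit cube with the Lebesgue measure, and let $S$ be continuous, with modulus of continuity $\omega_S$ for the maximum norm. Given integers $\varphi(n)\to\infty$ and positive temperatures $T_n\to1$, the tempered Riemann approximation of \cite{LDA} is
\[
 \tilde p_{\theta,n}(z)\propto\tilde h_n(z;\theta)=h\big(\lfloor\varphi(n)z\rfloor/\varphi(n);\theta\big)^{1/T_n}.
\]
The plain Riemann approximation is the case $T_n=1$.

\begin{Theorem}\label{thm:riemann}
Under M1--M2, this algorithm satisfies (i) and (ii) if (A) or (B) holds, or if $a_n=\omega_S(1/\varphi(n))+|T_n-1|$ is square summable.
\end{Theorem}
\begin{proof}
On $\cX\times K$, both $\ln h$ and $\phi$ are bounded, so $\ln\tilde h_n-\ln h=O(a_n)$ uniformly. After normalisation, $\ln(\tilde p_{\theta,n}/p_\theta)=O(a_n)$. Since $S$ is bounded, $\varepsilon_n(K)=O(a_n)$, and Theorem \ref{thm:main} applies.
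\end{proof}
For the default choice $\varphi(n)=n$, $T_n=1$, it is therefore enough that $S$ be H\"older continuous with exponent larger than $1/2$.

\subsection{Tempered EM}\label{sec:temp}
\subsubsection{Context and Motivation}
The tempered EM uses $\tilde p_{\theta,n}\propto p_\theta^{1/T_n}$ with $T_n\to1$; we take these E steps to be well defined. Slow cooling schedules, such as $T_n=1+1/\ln(n+2)$, are far from square summable. However, a tempered step increases a free energy \cite{UN}, and this allows us to go beyond condition (C). We use the following consequence of conditions (T1)--(T2) of \cite{LDA}.
\begin{itemize}
\item[\textbf{(T)}] For every compact $K$, there is $a\in(0,1)$ such that $\sup_{\theta\in K}\int\big(p_\theta^{1-a}+p_\theta^{1+a}+\norm{S}^2p_\theta\big)d\mu<\infty$.
\end{itemize}

\subsubsection{Theorem}
\begin{Theorem}\label{thm:temp}
Assume M1--M2, (T) and $T_n\to1$. The tempered EM satisfies (i) and (ii) if (A) or (B) holds, or if there is a sequence $\{T'_n\}_n$ such that
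\begin{equation}\label{eq:profile}
 \sum_n|T'_{n+1}-T'_n|+\sum_n(T_n-T'_n)^2<\infty .
\end{equation}
\end{Theorem}
\begin{Remark}
Condition \eqref{eq:profile} covers every eventually monotone profile. It also covers the oscillating profile of \cite{LDA}, for which $T_n-1=O(1/n)$.
\end{Remark}

\subsubsection{Sketch of Proof}
We follow the free energy at temperature $T'_n$. A step at temperature $T_n$ lowers it by at most $O((T_n-T'_n)^2)$, and passing from $T'_n$ to $T'_{n+1}$ changes it by $O(|T'_{n+1}-T'_n|)$. Summing these losses gives (P). The details are in Appendix \ref{sec:prooftemp}.

\section{Results}\label{sec:results}
In this section, we construct models on which the algorithms fail as soon as the previous conditions are relaxed.

\subsection{Optimality of the Conditions}
Fix a non-increasing positive sequence $\epsilon_n\to0$.

\begin{Theorem}\label{thm:sharp}
Let $d\geq3$ and $0\leq r<d-1$. There are two regular models, satisfying M1--M2 with $l=q=d$ and $\Phi\in\cC^r$, with the following properties whenever $\sum_n\epsilon_n^2=\infty$.
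\begin{itemize}
\item[(a)] The first model satisfies M3. For some $\theta_0$, some $K_0$ and some approximation, there is no restart, $g(\theta_n)$ has no limit, and $\{\theta_n\}_n$ has a cluster point outside $\cL$.
\item[(b)] In the second model, there is $\theta_0$ such that, for any choice of $\{K_j\}_j$, some approximation causes infinitely many restarts.
\end{itemize}
These approximations satisfy $\norm{\tilde S_n-\bar S}\leq\epsilon_n$ on all of $\Theta$, as well as the $\chi^2$ condition of \cite{LDA}.
\end{Theorem}

Together with Theorem \ref{thm:main}, this gives the announced characterisation.

\begin{Corollary}
Fix $d\geq1$ and $r\geq0$. Conclusions (i) and (ii) hold for all regular models satisfying M1--M2 with $\min(l,q)=d$ and $\Phi\in\cC^r$, and for all approximations with $\varepsilon_n(K)=O(\epsilon_n)$ on every compact $K$, if and only if \eqref{eq:dichotomy} holds.
\end{Corollary}

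The failure can also be produced by the temperature alone.

\begin{Theorem}\label{thm:sharptemp}
There is a regular model with $l=q=4$, satisfying M1--M3 and (T), with a Lipschitz M step and the following property. If $\sum_n\epsilon_n^2=\infty$ and $\epsilon_{n+1}/\epsilon_n\to1$, then there are $\theta_0$, $K_0$ and positive temperatures with $|T_n-1|\leq\epsilon_n$ for which the tempered EM is never restarted and $g(\theta_n)$ has no limit.
\end{Theorem}

\subsection{Construction of the Models}
\subsubsection{A Gaussian Family}\label{sec:gauss}
Call $W:\R^d\to\R$ \emph{admissible} if it is $C^1$, $\nabla W$ is $\frac12$-Lipschitz, and $W(s)\to-\infty$ as $\norm s\to\infty$. Then $B(s)=\frac12\norm s^2+W(s)$ is strongly convex, and its conjugate $B^*$ is finite and continuous.

Let $\mu$ be the Lebesgue measure on $\cX=(0,1)^d$, and let $S$ apply the standard normal quantile function to each coordinate. Take $\Theta=\cS=\R^d$, $\phi(\theta)=\theta$ and $\psi=-B^*$. Under $p_\theta$, the statistic $S$ has law $\mathcal N(\theta,I)$. Hence
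\[
 \bar S(\theta)=\theta,\qquad \Phi(s)=\hat\theta(s)=s+\nabla W(s),\qquad \ell(\theta)=\min_s\big\{W(s)+\tfrac12\norm{s-\theta}^2\big\}\leq W(\theta).
\]
The model is regular and satisfies M1--M2 and (T). Moreover, $\hat\theta$ is injective, $\cL=\{\nabla W=0\}$, and
\begin{equation}\label{eq:value}
 \ell(\hat\theta(s))=W(s)+\tfrac12\norm{\nabla W(s)}^2 .
\end{equation}

Given vectors $e_n$, the approximation $\tilde p_{\theta,n}=p_{\theta+e_n}$ has error $\tilde S_n-\bar S=e_n$. Its $\chi^2$ divergence from $p_\theta$ is $e^{\norm{e_n}^2}-1$ for every $\theta$. Between restarts, the iterates are $\theta_n=\hat\theta(s_n)$, where
\begin{equation}\label{eq:control}
 s_{n+1}=s_n+\nabla W(s_n)+e_n .
\end{equation}

\subsubsection{Arcs of Fixed Points}
Let $2\leq\rho<d$. By Assouad \cite[Section 4]{Assouad}, since $1<\rho<d$, there are $\gamma:[0,1]\to\R^d$ and $C\geq1$ such that
\begin{equation}\label{eq:snow}
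 C^{-1}|t-t'|^{1/\rho}\leq\norm{\gamma(t)-\gamma(t')}\leq C|t-t'|^{1/\rho}\qquad\text{for all }t,t'.
\end{equation}
Applying the Arzel\`a--Ascoli theorem to $t\mapsto R^{1/\rho}(\gamma(t/R)-\gamma(0))$ as $R\to\infty$ gives such a curve on $[0,\infty)$ as well. The next lemma is a form of Whitney's extension theorem. Set $\omega(\delta)=\min(\delta^\rho,\delta^2)$.

\begin{Lemma}\label{lem:ext}
Let $Z\subset\R^d$ be closed and non-empty, and let $w:Z\to\R$ satisfy $|w(y)-w(y')|\leq C\omega(\norm{y-y'})$. Then $w$ has an extension of class $\cC^\rho$ to $\R^d$, with a globally Lipschitz gradient, such that $\norm{\nabla w}\leq C'\dist(\cdot,Z)^{\rho-1}$. If $w\leq0$ on $Z$ and $w\to-\infty$ at infinity in $Z$, then the extension tends to $-\infty$ at infinity.
\end{Lemma}
\begin{proof}
Write $\delta(x)=\dist(x,Z)$. Take Whitney's cubes $Q$ and smooth partition of unity $\{\chi_Q\}$ on $\R^d\setminus Z$ \cite[Chapter VI]{Stein}. The supports have bounded overlap, $\diam Q$ is comparable to $\delta$ on the support of $\chi_Q$, and $\norm{D^j\chi_Q}\leq C_j(\diam Q)^{-j}$. With $y_Q\in Z$ nearest to $Q$, define
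\[
 w(x)=\sum_Q\chi_Q(x)\big[w(y_Q)-\omega(\diam Q)\big],\qquad x\notin Z .
\]
Let $y\in Z$ be nearest to $x$. Each bracket that contributes at $x$ equals $w(y)+O(\omega(\delta(x)))$. Therefore
\[
 |w(x)-w(y)|\leq C\omega(\delta(x)),\qquad\norm{D^jw(x)}\leq C_j\,\omega(\delta(x))\,\delta(x)^{-j}\quad(j\geq1).
\]

Write $\rho=k+\alpha$ with $0<\alpha\leq1$, and use $\omega(\delta)\leq\delta^\rho$. We get $|w(x)-w(y')|\leq C\norm{x-y'}^\rho$ for all $y'\in Z$. By induction on the order, $w$ is $C^k$ and its derivatives of orders $1,\dots,k$ vanish on $Z$. The bound $\norm{D^kw(x)-D^kw(x')}\leq C\norm{x-x'}^\alpha$ follows from the estimate on $D^{k+1}w$ when $\norm{x-x'}\leq\delta(x)/2$, and from the estimate on $D^kw$ otherwise. The same argument with $\omega(\delta)\leq\delta^2$ shows that $\nabla w$ is Lipschitz.

For the last claim, if $x\notin Z$ and $w(x)\geq-a$, then some contributing bracket is at least $-a$. This bounds $y_Q$ and $\diam Q$, hence $x$.
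\end{proof}

The following lemma explains why the exponent $2$ in \eqref{eq:dichotomy} does not depend on the smoothness. A flatter function varies less along the arc, but it allows longer shortcuts.

\begin{Lemma}\label{lem:travel}
Let $\gamma$ satisfy \eqref{eq:snow} and have range $\Gamma$. Suppose that $\norm{\nabla W}\leq C\dist(\cdot,\Gamma)^{\rho-1}$ on the convex hull of $\Gamma$, and that $\sum_n\epsilon_n^2=\infty$. Starting at any time, the recursion \eqref{eq:control} can be steered from any $\gamma(t)$ to any $\gamma(t')$ in finitely many steps, within this convex hull, with $\norm{e_n}\leq\epsilon_n$.
\end{Lemma}
\begin{proof}
Let $0<\delta\leq1$. A \emph{$\delta$-move} joins two points of $\Gamma$ whose parameters differ by at most $\delta^\rho$. It follows their chord in $\lceil\delta^{2-\rho}\rceil\leq2\delta^{2-\rho}$ equal steps. The chord has length $O(\delta)$, so both the steps and $\nabla W$ are $O(\delta^{\rho-1})$ along it. The errors required by \eqref{eq:control} are thus at most $C_1\delta^{\rho-1}$, for a constant $C_1$. Between moves we can wait on $\Gamma$, with $e_n=0$.

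For large $k$, define $\delta_k$ by $C_1\delta_k^{\rho-1}=2^{-k}$. The times at which $2^{-k}\leq\epsilon_n<2^{1-k}$ form an interval with $N_k$ elements, and $\sum_k4^{-k}N_k=\infty$. This interval accommodates at least $N_k\delta_k^{\rho-2}/2-1$ successive $\delta_k$-moves. Their total reach in the parameter is at least
\[
 \tfrac12N_k\delta_k^{2\rho-2}-\delta_k^\rho=\frac{4^{-k}N_k}{2C_1^2}-\delta_k^\rho .
\]
Since $\sum_k\delta_k^\rho<\infty$, these quantities have an infinite sum from any index on.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
Let $\rho=\max(2,r+1)<d$. An admissible $W\in\cC^\rho$ gives a model with $\Phi\in\cC^r$.

\paragraph{The first model.}
Let $u_1,u_2$ be the first two basis vectors. Restrict $\gamma$ to the part between two points that realise its diameter, reparametrise affinely and apply a similarity. We may then assume that $\gamma(0)=-u_1$, $\gamma(1)=u_1$, and that $\Gamma=\gamma([0,1])$ has diameter $2$. In particular, $|y_1|\leq1$ and $\norm y\leq\sqrt3$ on $\Gamma$.

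Let $Z=\Gamma\cup\{tu_1:|t|\geq1\}$. Set $w(\gamma(t))=t$, with $w=0$ on the left ray and $w=1$ on the right ray. The point of either ray nearest to a given point of $\Gamma$ is its endpoint. With \eqref{eq:snow}, this shows that Lemma \ref{lem:ext} applies to $w$. Choose smooth functions $f,\chi,\varrho$ such that:
\begin{itemize}
\item $f=0$ on $(-\infty,-1]$, $f=1$ on $[1,\infty)$, and $f'>0$ in between;
\item $\chi(y)=1$ for $\norm y\leq2$, and $\chi(y)=0$ for $\norm y\geq3$;
\item $\varrho(y)=0$ for $\norm y\leq9$, and $\varrho(y)=\norm y^2$ for $\norm y\geq10$.
\end{itemize}
Define
\begin{equation}\label{eq:W0}
 W_0(y)=\chi(y)w(y)+(1-\chi(y))f(y_1)-\varrho(y).
\end{equation}
For small $\kappa>0$, the function $W=\kappa W_0$ is admissible and $\kappa f'\leq1/2$. The set $\cL$ is compact, so M3 holds.

Start from $\theta_0=s_0=u_1$ and descend to $-u_1$ by Lemma \ref{lem:travel}. Then follow the polygon with successive vertices
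\[
 -u_1,\quad-4u_1,\quad-4u_1+4u_2,\quad4u_1+4u_2,\quad4u_1,\quad u_1 .
\]
On its third side $\nabla W=\kappa f'(y_1)u_1$, and on the other sides $\nabla W=0$. Take $e_n$ along the current side, of length $\min(\epsilon_n,1/2)$, shortened when needed to stop at a vertex. Since $\sum_n\epsilon_n=\infty$, we return to $u_1$ in finite time. Repeat this loop forever.

The sequence is bounded, so there is no restart if $K_0$ is large. By \eqref{eq:value}, $\ell(\theta_n)$ takes the values $0$ and $\kappa$ infinitely often. The steps on the third side have length at most $1$, so each crossing contains a point with $|y_1|\leq1/2$. Hence $\{s_n\}_n$ has a cluster point $s^*$ with $\nabla W(s^*)\neq0$. As $\hat\theta$ is injective and fixes $\cL$ pointwise, the cluster point $\hat\theta(s^*)$ of $\{\theta_n\}_n$ is not in $\cL$.

\paragraph{The second model.}
Take $\gamma$ on $[0,\infty)$, let $Z$ be its range, and set $w(\gamma(t))=-\ln(1+t)$. For $y,y'\in Z$,
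\[
 |w(y)-w(y')|\leq\ln(1+C\norm{y-y'}^\rho)\leq C'\omega(\norm{y-y'}).
\]
By Lemma \ref{lem:ext}, $W=\kappa w$ is admissible for small $\kappa>0$. Let $\theta_0=\gamma(0)$. At time $0$ and after each restart, choose $t$ with $\gamma(t)\notin K_{j_n}$, and steer towards $\gamma(t)$ by Lemma \ref{lem:travel}. Since $\hat\theta(\gamma(t))=\gamma(t)$, a new restart occurs at the latest on arrival. \qed

\subsection{Proof of Theorem \ref{thm:sharptemp}}
In the family of Section \ref{sec:gauss}, tempering gives $\tilde p_{\theta,n}=p_{\theta/T_n}$. Thus $\theta_n=\hat\theta(s_n)$ with
\begin{equation}\label{eq:temprec}
 s_{n+1}=(s_n+\nabla W(s_n))/T_n .
\end{equation}
The temperature is a single scalar control. We add one coordinate, through which it selects a direction of motion.

\paragraph{The model.}
Take $W_0$ and $\gamma$ from \eqref{eq:W0} with $d=3$ and $\rho=2$, translated so that $\gamma(0)=0$. Let $C_0\geq1$ bound the Lipschitz constant of $\nabla W_0$ and the constant in \eqref{eq:snow}. Let $f_1,\dots,f_{12}$ be the functions $\pm\sin y_j$ and $\pm\cos y_j$, $j=1,2,3$. Their gradients are $1$-Lipschitz and bounded by $1$, and
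\begin{equation}\label{eq:menu}
 \max_i\,\ip{\nabla f_i(y),\xi}\geq\norm\xi/\sqrt6\qquad\text{for all }y,\xi\in\R^3 .
\end{equation}
Let $b$ be smooth and supported in $[-\frac12,\frac12]$, with $b(0)=1$ and $b'(0)=0$. For $(x,y)\in\R\times\R^3$, set
\begin{gather*}
 G(x,y)=\sum_{\lambda\in\{32^{-m}:\,m\geq1\}}\ \sum_{i=1}^{12}\lambda^2\,b\Big(\frac{x-1}{\lambda}-i\Big)f_i\Big(\frac y\lambda\Big),\\
 W(x,y)=\kappa\big[G(x,y)+\sigma W_0(y)-(|x|-2)_+^2\big].
\end{gather*}
The terms of $G$ have uniformly bounded Hessians and supports with disjoint interiors, and the series converges uniformly together with its gradient. Hence $G$ is bounded, and $\nabla G$ is bounded and Lipschitz. Both vanish for $x=1$ and for $|x|\geq2$. At $x=1+i\lambda$, we have $\nabla G=(0,\lambda\nabla f_i(y/\lambda))$.

Fix $0<\kappa\leq1/4$ such that $W$ is admissible for every $\sigma\in(0,1]$. Then set $c=\kappa/1536$ and $\sigma=c/(2C_0)$. Since $\norm{\nabla W_0}\to\infty$ at infinity, $\cL$ is compact and M3 holds.

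\paragraph{The profile.}
Let $\delta_n=\zeta\epsilon_{\max(n,n_0)}$, with $n_0$ large and $\zeta>0$ small, so that
\[
 (1-c)\delta_n\leq\delta_{n+1}\leq\delta_n\leq\min(\epsilon_n/12,\,1/200).
\]
Let $\lambda_n$ be the power of $32$ in $(\delta_n/32,\delta_n]$. Choose $t^*\in(0,1]$ with $\norm\gamma\leq1/200$ on $[0,t^*]$. As $\sum_n\delta_n^2=\infty$, there are $t_n\in[0,t^*]$, with $t_0=0$ and $|t_{n+1}-t_n|\leq(c\delta_n/C_0)^2$, that visit both $0$ and $t^*$ infinitely often.

We define $v_n\in\R^3$ inductively, from $v_0=0$. Put $\xi_n=\gamma(t_n)-v_n$. Let $i_n$ attain the maximum in \eqref{eq:menu} for $y=v_n/\lambda_n$ and $\xi=\xi_n$. Set $x_n=1+i_n\lambda_n$, $\tau_n=\kappa\lambda_n/x_n$, and
\[
 v_{n+1}=v_n+\tau_nD_n+\frac{\kappa\sigma}{x_n}\nabla W_0(x_nv_n),\qquad D_n=\nabla f_{i_n}\Big(\frac{v_n}{\lambda_n}+i_nv_n\Big).
\]
Then $s_n=(x_n,x_nv_n)$ satisfies \eqref{eq:temprec} with $T_n=x_n/x_{n+1}$, and $|T_n-1|\leq12\delta_n\leq\epsilon_n$.

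\paragraph{The iterates follow the arc.}
We prove by induction that $\norm{\xi_n}\leq\delta_n$. If this holds at time $n$, then $\norm{v_n}\leq1/100$, and so
\[
 \ip{D_n,\xi_n}\geq(6^{-1/2}-0.12)\norm{\xi_n}\geq\norm{\xi_n}/4 .
\]
We also have $\kappa\delta_n/64\leq\tau_n\leq\delta_n/4$. Bounding a convex function of $\norm{\xi_n}$ by its values at $0$ and $\delta_n$, we get
\[
 \norm{\xi_n-\tau_nD_n}^2\leq\norm{\xi_n}^2-\tfrac12\tau_n\norm{\xi_n}+\tau_n^2\leq(1-\kappa/256)\delta_n^2\leq(1-3c)^2\delta_n^2 .
\]
Next, $\nabla W_0(\gamma(t_n))=0$ and $\norm{x_nv_n-\gamma(t_n)}\leq2\delta_n$, so the term in $\nabla W_0$ has norm at most $2\sigma C_0\delta_n=c\delta_n$. Finally, $\norm{\gamma(t_{n+1})-\gamma(t_n)}\leq c\delta_n$. Therefore $\norm{\xi_{n+1}}\leq(1-c)\delta_n\leq\delta_{n+1}$.

It follows that $s_n-(1,\gamma(t_n))\to0$. With $\theta_0=\hat\theta(s_0)$ and $K_0$ large, there is no restart. By \eqref{eq:value}, $\ell(\theta_n)=\kappa\sigma t_n+o(1)$, which has no limit. \qed

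\section{Discussion and Conclusions}\label{sec:disc}
We replaced the two assumptions on the critical values in the convergence theorem of \cite{LDA} by conditions that can be read from the M step or from the approximation. These conditions are necessary and sufficient within the classes defined by dimension, smoothness and size of the error. In particular, both temperature profiles used in \cite{LDA} give (i) and (ii) on every model satisfying M1--M2 and (T), whereas the sole condition $T_n\to1$ does not.

Our counterexamples are fractal. They mark the limits of the theorem and do not describe the smooth models of common practice. As in \cite{LDA}, we keep the compactness assumption M2(d), and the convergence of $\theta_n$ is towards a set. Two questions remain open for the tempered EM: whether it can fail when $d=3$, and exactly which profiles work for all models.

\appendix
\section{Proofs of the Two Convergence Theorems}\label{sec:proofs}
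\subsection{Proof of the General Theorem}\label{sec:proofmain}
If $q=0$, then $F_n=F$ is constant and the statements are immediate. We assume $q\geq1$.

\subsubsection{Three Inequalities}
For $\theta\in\Theta$ and $v\in\R^q$, let $\Lambda_\theta(v)=\ln\int e^{\ip{v,S-\bar S(\theta)}}p_\theta\,d\mu\in[0,\infty]$. By M1, with $s=\bar S(\theta)$ and $v=\phi(\theta')-\phi(\theta)$,
\begin{equation}\label{eq:id}
 \ell(\theta')-\ell(\theta)=L(s;\theta')-L(s;\theta)+\Lambda_\theta(v).
\end{equation}

\begin{Lemma}\label{lem:ineq}
Let $K\subseteq\Theta$ be compact. There are $c,c'>0$ such that the following hold.
\begin{itemize}
\item[(a)] For $\theta\in K$, $\ell(F(\theta))\geq\ell(\theta)$, and equality implies $F(\theta)\in\cL$.
\item[(b)] If $\theta\in K$ and $\varepsilon_n(K)\leq c$, then $\ell(F_n(\theta))\geq\ell(\theta)-\varepsilon_n(K)^2/(4c)$.
\item[(c)] If $\theta,\theta'\in\cL\cap K$, with $s=\bar S(\theta)$, $s'=\bar S(\theta')$ and $v=\phi(\theta')-\phi(\theta)$, then
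\[
 |\ell(\theta')-\ell(\theta)|\leq\ip{s'-s,v}\qquad\text{and}\qquad c'\norm v^2\leq\ip{s'-s,v}.
\]
\end{itemize}
\end{Lemma}
\begin{proof}
We first find $c>0$ such that
\begin{equation}\label{eq:low}
 \Lambda_\theta(v)\geq c\min(\norm v^2,\norm v)\qquad\text{for all }\theta\in K,\ v\in\R^q .
\end{equation}
For a unit vector $u$, put $X=\ip{u,S-\bar S(\theta)}$. The integral $\int\min(X^2,1)p_\theta\,d\mu$ is positive by minimality, and lower semicontinuous in $(\theta,u)$ by Fatou's lemma. It is therefore at least some $m_0\in(0,1]$ for $\theta\in K$. Since $X$ is centred and $e^y\geq1+y+\frac13\min(y^2,1)$, we obtain
\[
 \Lambda_\theta(tu)\geq\ln(1+m_0t^2/3)\geq m_0t^2/6\qquad(0\leq t\leq1).
\]
For $t\geq1$, convexity gives $\Lambda_\theta(tu)\geq t\Lambda_\theta(u)$. This proves \eqref{eq:low} with $c=m_0/6$.

(a) For $\theta'=F(\theta)$, both $L(s;\theta')-L(s;\theta)$ and $\Lambda_\theta(v)$ are non-negative. Equality forces $v=0$. Then $p_{\theta'}=p_\theta$, and $F(\theta')=F(\theta)=\theta'$.

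(b) Let $\tilde s=\tilde S_n(\theta)$ and $\theta'=\hat\theta(\tilde s)$. From $L(\tilde s;\theta')\geq L(\tilde s;\theta)$, we get $L(s;\theta')-L(s;\theta)\geq\ip{s-\tilde s,v}$. Hence
\[
 \ell(\theta')-\ell(\theta)\geq c\min(\norm v^2,\norm v)-\varepsilon_n(K)\norm v\geq-\varepsilon_n(K)^2/(4c).
\]

(c) As $\theta$ maximises $L(s;\cdot)$, identity \eqref{eq:id} gives $\ell(\theta')-\ell(\theta)\leq\Lambda_\theta(v)$. Symmetrically, $\ell(\theta)-\ell(\theta')\leq\Lambda_{\theta'}(-v)$. Adding \eqref{eq:id} to its symmetric version yields $\Lambda_\theta(v)+\Lambda_{\theta'}(-v)=\ip{s'-s,v}$. The first bound follows. The second follows from \eqref{eq:low}, because $\phi$ is bounded on $K$.
\end{proof}

We also record a consequence of $\varepsilon_n(K)\to0$. If $\vartheta_k\to\vartheta$ in $K$ and $n_k\to\infty$, then $\tilde S_{n_k}(\vartheta_k)\to\bar S(\vartheta)$, so $F_{n_k}(\vartheta_k)\to F(\vartheta)$. By compactness,
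\begin{equation}\label{eq:unif}
 F_n\to F\quad\text{and}\quad\ell\circ F_n\to\ell\circ F\qquad\text{uniformly on compact sets.}
\end{equation}

\subsubsection{Proof of Proposition \ref{prop:conv}}
Let $a=\ell(\theta_0)$, and take $N$ from (P) with $K=H_{a-2}$ and $\delta=1$. By \eqref{eq:unif} and Lemma \ref{lem:ineq}(a), we may also assume that $F_n(H_{a-1})\subseteq H_{a-2}$ for $n\geq N$.

Suppose that there are infinitely many restarts. Then there is $n\geq N$ with $\theta_n=\theta_0$ and $H_{a-2}\subseteq K_{j_n}$. If $\theta_n,\dots,\theta_m$ lie in $H_{a-1}$ with no restart in between, then $F_m(\theta_m)\in H_{a-2}$ is accepted, and (P) puts it in $H_{a-1}$. By induction there is no further restart, a contradiction. So $j_n$ has a finite limit $j$, and the sequence stays in $K_j$. This is (i).

Property (P) on $K_j$ gives $\liminf\ell(\theta_n)\geq\limsup\ell(\theta_n)$, so $\ell(\theta_n)$ has a finite limit $\ln g^*$. Let $\theta_{n_k}\to\theta^*$. After extraction, $\theta_{n_k-1}\to\theta'$, and $\theta^*=F(\theta')$ by \eqref{eq:unif}. Both points have likelihood $g^*$, so $\theta^*\in\cL_{g^*}$ by Lemma \ref{lem:ineq}(a). This is (ii). \qed

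\subsubsection{Proof of Proposition \ref{prop:P}}
Under (C), it suffices to sum the inequalities of Lemma \ref{lem:ineq}(b).

The other case is the classical trapping argument, as in \cite{Benaim,FM}. Let $a\notin\ell(\cL)$. By Lemma \ref{lem:ineq}(a), $\ell\circ F>a$ on the compact set $H_a$. By \eqref{eq:unif}, $F_n(H_a)\subseteq H_a$ for all large $n$. If $\ell(\cL)$ has empty interior, we can cover $\ell(K)$ by finitely many intervals $[a_i,a_i+\delta]$ with $a_i\notin\ell(\cL)$. From some time on, all the sets $H_{a_i}$ are invariant, which gives (P). \qed

\subsubsection{Two Intermediary Lemmas}
The function $B(s)=\max_\theta L(s;\theta)$ is convex on $\cS$, and by definition of $\hat\theta$,
\begin{equation}\label{eq:mono}
 \ip{s'-s,\Phi(s)}\leq B(s')-B(s)\leq\ip{s'-s,\Phi(s')}.
\end{equation}
As $\Phi$ is continuous, $B$ is $C^1$ on $\inte\cS$, with $\nabla B=\Phi$.

\begin{Lemma}[The M step is constant on flat discs]\label{lem:disc}
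Suppose $l<q$, and let $s\in\inte\cS$. There are a subspace $V\subseteq\R^q$ of dimension $q-l$ and $\delta>0$ such that $\Phi$ is constant on the disc $\{s+x:x\in V,\ \norm x\leq\delta\}\subseteq\inte\cS$.
\end{Lemma}
\begin{proof}
Choose $R>0$ such that the closed ball of radius $R$ around $s$ lies in $\inte\cS$. Put
\[
 b(x)=B(s+x)-B(s)-\ip{\Phi(s),x}\geq0,\qquad Z=\{x:\norm x\leq R,\ b(x)=0\}.
\]
The set $Z$ is compact and convex. Its points minimise $b$, so $\Phi=\Phi(s)$ on $s+Z$. The symmetric convex set $Z\cap(-Z)$ is a neighbourhood of $0$ in its span $V_0$. It is thus enough to prove that $E=V_0^\perp$ has dimension at most $l$. Suppose that $\dim E>l$, and let $\Sigma$ be the sphere of radius $R$ in $E$.

By definition of $V_0$, the origin is an extreme point of $Z\cap E$. It is therefore outside the convex hull of the compact set $Z\cap\Sigma$. By separation, there is $u\in E$ with $\ip{u,x}>0$ on $Z\cap\Sigma$. On the compact set $\{x\in\Sigma:\ip{u,x}\leq0\}$, the function $b$ is positive. Hence there are $t,a>0$ such that
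\[
 b(x)+t\ip{u,x}\geq3aR\qquad\text{for all }x\in\Sigma .
\]

By the Weierstrass theorem, there is a polynomial map $\phi_1:\R^l\to\R^q$ with $\norm{\phi_1-\phi}\leq a$ on the compact set $\{\hat\theta(s+x):\norm x\leq R\}$. With $P_E$ the orthogonal projection onto $E$, define the continuous map
\[
 f(x)=P_E\big(\phi_1(\hat\theta(s+x))-\Phi(s)\big),\qquad x\in E,\ \norm x\leq R .
\]
By convexity, $\ip{\nabla b(x),x}\geq b(x)$. So, for $x\in\Sigma$ and $y\in E$ with $\norm{y+tu}\leq a$,
\[
 \ip{f(x)-y,x}\geq b(x)+t\ip{u,x}-2aR>0 .
\]
By Brouwer's theorem, a continuous vector field on a ball that points outwards on the boundary has a zero. The range of $f$ thus contains every such $y$, that is, a ball of $E$. But this range lies in a polynomial image of $\R^l$, which is negligible in $E$ since $\dim E>l$. This is a contradiction.
\end{proof}

The second lemma uses the density and chaining idea of Bates \cite{Bates}.

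\begin{Lemma}\label{lem:null}
If $Z\subseteq\R^2$ and $f:Z\to\R$ satisfies $|f(x)-f(x')|\leq C\norm{x-x'}^2$, then $f(Z)$ has Lebesgue measure zero.
\end{Lemma}
\begin{proof}
After extending $f$ by continuity and splitting $Z$, we may assume that $Z$ is a compact subset of a unit square. Fix an integer $m\geq1$. Divide the square into dyadic squares of side $\delta$, and keep those that meet $Z$. Call a kept square \emph{full} if each of its points is within $\delta/m$ of $Z$.

Let $x,x'\in Z$ lie in a full square. Cut the segment $[x,x']$ into $m$ equal parts, and move each division point to a nearest point of $Z$. This gives a chain of $m$ links of length at most $4\delta/m$, so $|f(x)-f(x')|\leq16C\delta^2/m$. The full squares therefore contribute at most $16C/m$ to the measure of $f(Z)$.

Any other kept square contributes at most $2C\delta^2$. It contains a square of side $\delta/(2m)$ that lies in $Z_\delta=\{x:0<\dist(x,Z)\leq2\delta\}$. These squares therefore contribute at most $8Cm^2$ times the area of $Z_\delta$, and this area tends to $0$ with $\delta$. Let $\delta\to0$, then $m\to\infty$.
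\end{proof}

\subsubsection{Proof of Proposition \ref{prop:sard} under (A)}
Since $\Theta=\bigcup_jK_j$, it suffices to treat $\cL\cap K$ for a compact $K$. We use the notation of Lemma \ref{lem:ineq}(c).

If $q\leq2$, that lemma gives $\norm v\leq\norm{s'-s}/c'$, hence $|\ell(\theta')-\ell(\theta)|\leq\norm{s'-s}^2/c'$. On $\cL\cap K$, the value $\ell(\theta)$ is thus a function of $\bar S(\theta)$ to which Lemma \ref{lem:null} applies.

Now let $l\leq2<q$. For $\theta\in\cL\cap K$, let $D_\theta$ be the disc given by Lemma \ref{lem:disc} at $s=\bar S(\theta)$, with direction $V$. On this disc, $\Phi=\Phi(s)=\phi(\theta)$. The plane $s+V^\perp$ meets $D_\theta$ transversally at its centre. Hence a sufficiently close affine plane $\Pi_\theta$ of dimension $l$, spanned by points of $\mathbb Q^q$, meets the concentric disc of half the radius at some point $\pi(\theta)$. In particular, $2\pi(\theta)-s\in D_\theta$.

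Consider $\theta,\theta'\in\cL\cap K$, and write $\pi=\pi(\theta)$ and $\pi'=\pi(\theta')$. Applying \eqref{eq:mono} to the points $2\pi-s$ and $2\pi'-s'$ gives
\[
 \ip{s'-s,v}\leq2\ip{\pi'-\pi,v}.
\]
By Lemma \ref{lem:ineq}(c), first $\norm v\leq2\norm{\pi'-\pi}/c'$, and then
\[
 |\ell(\theta')-\ell(\theta)|\leq\frac4{c'}\norm{\pi'-\pi}^2 .
\]
For a fixed plane $\Pi$, the restriction of $\ell$ to $\{\theta:\Pi_\theta=\Pi\}$ is therefore a function of $\pi(\theta)\in\Pi$ to which Lemma \ref{lem:null} applies. There are countably many such planes, so $\ell(\cL\cap K)$ is negligible. \qed

\subsubsection{Proof of Proposition \ref{prop:sard} under (B)}
We reduce to the theorem of Bates \cite{Bates}: the critical values of a real function of class $C^{d-1,1}_{\rm loc}=\cC^d$ on an open subset of $\R^d$ form a negligible set.

On the interior of its domain, $A$ is smooth, and its Hessian is positive definite by minimality. So $\nabla A$ is a diffeomorphism onto an open set, on which the conjugate $A^*$ is smooth with $\nabla A^*=(\nabla A)^{-1}$. On the intersection of this set with $\inte\cS$, the function $W=B-A^*$ is of class $\cC^d$. For $\theta\in\cL$ and $s=\bar S(\theta)=\nabla A(\phi(\theta))$, we have
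\[
 \nabla W(s)=\Phi(s)-\phi(\theta)=0,\qquad W(s)=\psi(\theta)+A(\phi(\theta))=\ell(\theta).
\]
If $d=q$, Bates's theorem concludes the proof.

If $d=l<q$, fix such a point $s$ and take $V$ from Lemma \ref{lem:disc}. The Hessian of $B$ at $s$ vanishes on $V$, so that of $W$ is negative definite on $V$. By the implicit function theorem, the solutions of $P_V\nabla W=0$ near $s$ form a graph $\{s+y+\xi(y)\}$ over a neighbourhood of $0$ in $V^\perp$, where $\xi$ is $V$-valued and of class $\cC^{d-1}$. The function $w(y)=W(s+y+\xi(y))$ has gradient $P_{V^\perp}\nabla W(s+y+\xi(y))$, which is of class $\cC^{d-1}$. Thus $w$ is a $\cC^d$ function of $d$ variables. Its critical values include the values of $W$ at all critical points near $s$. We conclude by Bates's theorem, after covering $\bar S(\cL)$ by countably many such neighbourhoods. \qed

\subsection{Proof of the Tempering Theorem}\label{sec:prooftemp}
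Fix a compact $K$ and the exponent $a$ given by (T). All constants below are uniform in $\theta\in K$.

\subsubsection{Size of the Error}
Let $Y=\ln p_\theta$ and $R_\theta(\beta)=\ln\int e^{(\beta-1)Y}p_\theta\,d\mu$, so that $R_\theta(1)=0$. By (T), $\int e^{a|Y|}p_\theta\,d\mu$ is bounded. For $|\beta-1|\leq a/2$, the integrals $\int|Y|^ke^{(\beta-1)Y}p_\theta\,d\mu$, $k=0,1,2$, are then bounded. The one with $k=0$ is bounded away from zero by Jensen's inequality. Hence $R_\theta$, $R'_\theta$ and $R''_\theta$ are bounded on this interval.

With $\beta_n=1/T_n$ and $n$ large,
\[
 \int\Big(\frac{\tilde p_{\theta,n}}{p_\theta}-1\Big)^2p_\theta\,d\mu=e^{R_\theta(2\beta_n-1)-2R_\theta(\beta_n)+R_\theta(1)}-1=O\big((\beta_n-1)^2\big).
\]
By (T) and the Cauchy--Schwarz inequality, $\varepsilon_n(K)=O(|T_n-1|)\to0$. Under (A) or (B), Theorem \ref{thm:main} applies.

\subsubsection{Verifying Property (P)}
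Assume \eqref{eq:profile}. Then $T'_n\to1$. For large $n$, the sequence $b_n=1/T'_n$ has bounded variation, and $\sum_n(\beta_n-b_n)^2<\infty$. Consider the free energy of \cite{UN}, up to its sign:
\[
 \ell_b(\theta)=\frac1b\ln\int h(\cdot;\theta)^b\,d\mu=\ell(\theta)+\frac{R_\theta(b)}b .
\]
On $K$, it is uniformly Lipschitz in $b$ near $1$, and $\ell_1=\ell$.

Let $n$ be large, and suppose that $\theta$ and $\theta'=F_n(\theta)$ lie in $K$. Write $\tilde p=\tilde p_{\theta,n}$, $b=b_n$ and $\beta=\beta_n$. Jensen's inequality, the definition of the M step and Taylor's formula give successively
\begin{align*}
 b\,\ell_b(\theta')&\geq\int\tilde p\,\ln\frac{h(\cdot;\theta')^b}{\tilde p}\,d\mu\geq\int\tilde p\,\ln\frac{h(\cdot;\theta)^b}{\tilde p}\,d\mu\\
 &=b\,\ell(\theta)+R_\theta(\beta)+(b-\beta)R'_\theta(\beta)\geq b\,\ell_b(\theta)-C(b-\beta)^2 .
\end{align*}
These integrals are finite because the logarithms are affine in $S$. Summing along points $\vartheta_n,\dots,\vartheta_m$ as in (P), we obtain
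\[
 \ell(\vartheta_m)-\ell(\vartheta_n)\geq-C\Big(\sup_{k\geq n}|b_k-1|+\sum_{k\geq n}|b_{k+1}-b_k|+\sum_{k\geq n}(\beta_k-b_k)^2\Big).
\]
The right-hand side tends to $0$ as $n\to\infty$. Thus (P) holds, and Proposition \ref{prop:conv} completes the proof of Theorem \ref{thm:temp}. \qed

\end{document}
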